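# The price of separability in conditional density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

With a product kernel, the general regularisation scheme (GRS) estimates a conditional density by inverting a tensor product of operators. We determine what is lost when the factors are treated one at a time. The response has $p$ coordinates, all factors have eigenvalues of order $i^{-1/\beta}$ with $\beta\in(0,1)$ and a constant eigenfunction, and the target satisfies a source condition of order $r$. We prove that the best worst-case mean squared error of a sum of $K$ separable linear estimators is
$$n^{-\frac{2r+1}{2r+1+\beta(1+p/K)}}$$
up to logarithmic factors, uniformly in $K\le\log n$. Every fixed $K$ is therefore polynomially slower than GRS with exact integration over the auxiliary variable. For $p=1$, the case $K=1$ contains the Nadaraya–Watson estimator, two estimators based on conditional mean embeddings, and factor-by-factor Tikhonov regularisation. For periodic Sobolev classes and convolution output kernels, the lower bound survives any data-driven choice among polylogarithmically many candidates. For $p\ge2$ and large fixed $K$, the optimal exponent requires negative gains.

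## 1 Introduction

We ask how far the product structure of kernel conditional density estimation (CDE) can be exploited before the convergence rate suffers. Germain (2026) applied the general regularisation scheme (Bauer et al., 2007) to CDE. Under a source condition of order $r$, that paper obtains a squared $L^2$ error of order $n^{-s/(s+1)}$, where $s=2r+1$. It also observes that the input and output operators could be inverted separately, the stated drawback being a second regularisation parameter.

Three competitors are discussed there: the Nadaraya–Watson estimator (NW; see Hyndman et al., 1996), the conditional density operator (CDO; Schuster et al., 2020) and Spiteri's kernel mean density estimator (KMD). Like separate inversion, all three have the form $\sum_l w_l(x)h(y,Y_l)$. One may hope that an estimator of this form, or a sum of a few, retains the rate of GRS. We show that it does not, and we compute the best exponent for every number of terms and every response dimension.

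The relevant source classes are classes of mixed smoothness. Their unrestricted rates are classical in regression (Lin, 2000). The combination technique for sparse grids (Griebel et al., 1992) approximates them in $p+1$ variables with about $(\log n)^p$ tensor products. Schneider & Uschmajew (2014) and Griebel et al. (2023) study the tensor rank needed to approximate such functions, whereas we restrict the rank of the estimation procedure.

The closest statistical work is Jin et al. (2023). For operator learning, which has two factors, they attain optimal rates by placing a staircase of ridge estimators between a bias contour and a variance contour. Our upper bound for $p=1$ is such a staircase. With more factors, staircases are no longer optimal, and a lower bound must allow for cancellations between arbitrarily large terms. For the upper bound we use the interpolation device from the theory of border rank (Bini, 1980). For the lower bound we adapt the potential function of Wang (2024), designed for deterministic counting programs, to real arrays of low rank that are only approximately specified. To our knowledge, the exponent for $K$ terms was not previously known.

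Section 2 sets up the model and states the main theorem. Section 3 applies it to existing estimators and treats data-driven tuning. All proofs are in Appendix A.

In summary, we (i) find the minimax exponent over sums of $K$ separable estimators with arbitrary weights, (ii) extend the lower bound to selected estimators with convolution output kernels, and (iii) show that multilevel schemes with nonnegative gains miss this exponent for multivariate responses and large fixed $K$.

## 2 Separable estimators

### 2.1 A framework for product kernels

We observe i.i.d. copies $(X_l,Y_l)_{l=1}^n$ of $(X,Y)$. The covariate $X$ has support $\mathcal X\subset\mathbb R^d$, and $Y\in[0,1]^p$ has conditional density $f(x,\cdot)$ given $X=x$. Let $U$ be uniform on $[0,1]^p$ and independent of $X$, and set $Z=(Z_0,\dots,Z_p)=(X,U_1,\dots,U_p)$. Unlabelled norms and scalar products of functions are those of $L^2(Z)$ or $L^2(Z_m)$.

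Let $k=k_0\otimes\dots\otimes k_p$, where each $k_m$ is a continuous positive definite kernel bounded by $1$. We write $\mathcal H_m$ for its reproducing kernel Hilbert space and $\mathcal L_m\phi=\mathbb E[k_m(\cdot,Z_m)\phi(Z_m)]$ for its kernel operator. Their tensor products are $\mathcal H$ and $\mathcal L$. We assume the following for $m=0,\dots,p$.

- **(B1)** $L^2(Z_m)$ has an orthonormal basis $(e_{m,i})_{i\ge1}$ of eigenfunctions of $\mathcal L_m$, with $e_{m,1}=1$.
- **(B2)** The eigenvalues satisfy $\mu_{m,i}\asymp i^{-1/\beta}$ for a common $\beta\in(0,1)$.

Both hold if $X$ is uniform on $[0,1]$ and each $k_m$ is the periodic Sobolev kernel
$$k_m(y,y')\propto1+2\sum_{j\ge1}j^{-1/\beta}\cos\big(2\pi j(y-y')\big).\tag{1}$$

For $\mathbf i=(i_0,\dots,i_p)$, put $e_{\mathbf i}=\bigotimes_m e_{m,i_m}$ and $\sigma_{\mathbf i}=\prod_m\mu_{m,i_m}$. Fix $r>0$ and $s=2r+1$. Let $\mathcal F$ be the set of conditional densities $f=1+\mathcal L^ru$ with $\|u\|_{\mathcal H}\le1$, that is,
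$$\sum_{\mathbf i}\sigma_{\mathbf i}^{-s}\langle f-1,e_{\mathbf i}\rangle^2\le1.\tag{2}$$
By (B1), these densities satisfy the source condition (A5) of Germain (2026). Since $k\le1$, condition (2) already implies $0\le f\le2$. The risk of an estimator is
$$\mathcal R(\hat f)=\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|^2.$$

Throughout, $n\ge2$. The positive constants $c,C$ may depend on $p$, $r$, the kernels, the law of $X$ and the regulariser below, but not on $n$ or $K$.

### 2.2 Regularisation

We fix a regulariser $g_\lambda$ of qualification at least $s/2$, for instance Landweber iteration. We only use that, for some $\Gamma$ and all $\sigma\in[0,1]$,
$$(\sigma+\lambda)|g_\lambda(\sigma)|\le\Gamma,\qquad(\sigma+\lambda)^{s/2}|1-\sigma g_\lambda(\sigma)|\le\Gamma\lambda^{s/2}.\tag{3}$$

For $\mathbf j=(j_1,\dots,j_p)$, put $\psi_{\mathbf j}=\bigotimes_{m\ge1}e_{m,j_m}$ and $\nu_{\mathbf j}=\prod_{m\ge1}\mu_{m,j_m}$. By (2), every $f\in\mathcal F$ can be written as
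$$f=\sum_{\mathbf j}f_{\mathbf j}\otimes\psi_{\mathbf j},\qquad f_{\mathbf j}=\mathcal L_0^ru_{\mathbf j},\qquad\sum_{\mathbf j}\nu_{\mathbf j}^{-s}\|u_{\mathbf j}\|_{\mathcal H_0}^2\le C.\tag{4}$$
Here $f_{\mathbf j}$ is the regression function of $\psi_{\mathbf j}(Y)$ on $X$. Define
$$\hat{\mathcal L}_0\phi=\frac1n\sum_lk_0(\cdot,X_l)\phi(X_l),\qquad\hat b_{\mathbf j}=\frac1n\sum_lk_0(\cdot,X_l)\psi_{\mathbf j}(Y_l).$$
The effective dimension $\mathcal N_0(\lambda)=\sum_i\mu_{0,i}/(\mu_{0,i}+\lambda)$ is at most $C\lambda^{-\beta}$. The next bound is of a standard type (Caponnetto & De Vito, 2007; Blanchard & Mücke, 2018).

**Lemma 2.1.** *Assume (B1) and (B2). If $\lambda\ge n^{-1/(s+\beta)}$ and $g_\lambda$ satisfies (3), then for all $f\in\mathcal F$ and all $\mathbf j$,*
$$\mathbb E_f\|g_\lambda(\hat{\mathcal L}_0)\hat b_{\mathbf j}-f_{\mathbf j}\|^2\le C\Big(\lambda^s\|u_{\mathbf j}\|_{\mathcal H_0}^2+\frac{\mathcal N_0(\lambda)}n\Big).$$

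Our benchmark is the GRS estimator with the expectation over $U$ computed exactly:
$$\hat f_{\rm GRS}=g_\lambda(\hat{\mathcal L}_0\otimes\mathcal L_1\otimes\dots\otimes\mathcal L_p)\,\frac1n\sum_lk\big(\cdot,(X_l,Y_l)\big).$$
For $\lambda=n^{-1/(s+\beta)}$, Lemma 2.1 gives
$$\mathcal R(\hat f_{\rm GRS})\le C(\log n)^p\,n^{-s/(s+\beta)}.\tag{5}$$

### 2.3 Separation rank

Let $\mathcal D$ consist of $X_1,\dots,X_n$ and any auxiliary randomness independent of the data, such as a sample of $U$. Its law does not depend on $f$.

**Definition 2.2.** An estimator has *rank at most $K$* if
$$\hat f(x,y)=f_0(x,y)+\sum_{t=1}^K\sum_{l=1}^nw_{t,l}(x)\prod_{m=1}^ph_{t,m}(y_m,Y_{l,m}),\tag{6}$$
where $f_0\in L^2(Z)$, $w_{t,l}\in L^2(X)$ and $h_{t,m}\in L^2([0,1]^2)$ are measurable functions of $\mathcal D$.

The weights and output kernels may have any sign and size. They need not be related to $k$, and they may use $r$, $\beta$ and the law of $X$.

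The *gain* of (6) at $\mathbf i$ is $G_{\mathbf i}=\sum_t\prod_{m=0}^pG_{t,m}(i_m)$, where
$$G_{t,0}(i)=\sum_l\langle w_{t,l},e_{0,i}\rangle e_{0,i}(X_l),\qquad G_{t,m}(i)=\iint h_{t,m}(y,y')e_{m,i}(y)e_{m,i}(y')\,dy\,dy'.$$
It measures the response of the estimator to a perturbation of $f$ along $e_{\mathbf i}$.

For a vector $a$ of nonnegative integers, let $|a|$ be the sum of its entries. For $a=(a_0,\dots,a_p)$, define the dyadic block and the average gain
$$B_a=\{\mathbf i:2^{a_m}<i_m\le2^{a_m+1}\text{ for all }m\},\qquad\bar G(a)=2^{-|a|}\sum_{\mathbf i\in B_a}G_{\mathbf i}.$$
Since $B_a$ is a product set, $\bar G$ is again a sum of $K$ products of functions of one coordinate.

### 2.4 Asymptotic properties

The lower bound rests on two lemmas. The first says that a good estimator has gain near $1$ at low frequencies and near $0$ at high frequencies.

**Lemma 2.3.** *Under (B1) and (B2), every estimator of the form (6) satisfies, for all $a$,*
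$$\mathbb E|\bar G(a)-1|\le C\,2^{s|a|/(2\beta)}\mathcal R(\hat f)^{1/2},\qquad\mathbb E|\bar G(a)|\le\big(n2^{-|a|}\mathcal R(\hat f)\big)^{1/2}.$$

The second says that an array of low rank cannot make this transition quickly.

**Lemma 2.4.** *Let $G:\{0,\dots,Q\}^{p+1}\to\mathbb R$. Suppose that, for each $m<p$, the matrix with rows $(a_0,\dots,a_m)$, columns $(a_{m+1},\dots,a_p)$ and entries $G(a)$ has rank at most $K$. Then*
$$\max_{|a|\le Q}|G(a)-1|+\max_{|a|\ge T}|G(a)|\ge(2K+1)^{-p},\qquad T=Q+p\Big(\frac{Q+1}K-1\Big).$$

No bound is imposed on the entries with $Q<|a|<T$. This matters because Lemma 2.3 allows them to be polynomially large in $n$.

**Theorem 2.5.** *Assume (B1) and (B2), and set*
$$\alpha_K=\frac{s}{s+\beta(1+p/K)}.$$
*For all $n\ge2$ and $K\ge1$,*
$$\frac{c\,n^{-\alpha_K}}{K^{2p}(\log n)^{2p+2}}\le\inf_{\hat f\text{ of rank at most }K}\mathcal R(\hat f)\le CK^pn^{-\alpha_K}.$$
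*The upper bound is attained by an estimator that does not use the law of $X$.*

**Remark 2.6.** The quantity $1+p/K$ acts as a dimension. It equals $p+1$ for one term and decreases to $1$, the value in (5). Since $s/(s+\beta)-\alpha_K\asymp1/K$, ranks $K_n\le\log n$ can achieve $n^{-s/(s+\beta)}$ up to a power of $\log n$ if and only if $K_n\gtrsim\log n/\log\log n$. This order is the same for every $p$.

The lower bound also holds for tensor trains. In that format, the sum over $t$ in (6) is replaced by a matrix product $w_lh_1\cdots h_p$ with inner dimensions at most $K$. The gains are then matrix products too, and both lemmas apply unchanged.

## 3 Consequences for conditional density estimation

### 3.1 Kernel estimators

Take $p=1$. The formulas in Section 3.1 of Germain (2026) show that NW and KMD have rank one, with $h$ equal to their output kernel $k_Y$. CDO also has rank one, with
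$$h(y,y')=n_u^{-2}\,\mathbf k(y)^\top(K_U+\lambda_2I)^{-2}\,\mathbf k(y').$$
Here $u_1,\dots,u_{n_u}$ are the auxiliary points, $K_U$ is their Gram matrix and $\mathbf k(y)=(k_Y(y,u_j))_j$. Separate Tikhonov inversion corresponds to
$$w_l=n^{-1}(\hat{\mathcal L}_0+\lambda_1)^{-1}k_0(\cdot,X_l),\qquad h(\cdot,y')=(\mathcal L_1+\lambda_2)^{-1}k_1(\cdot,y'),$$
where $\mathcal L_1$ may be replaced by its version based on the auxiliary points.

Suppose the kernels, bandwidths and regularisation parameters are chosen from $\mathcal D$. By Theorem 2.5, all four estimators have risk at least
$$c(\log n)^{-4}n^{-s/(s+2\beta)},$$
which is polynomially larger than (5). If $\beta>1/2$, they miss even the capacity-independent exponent $s/(s+1)$ of Germain (2026, Theorem 2.4). The same is true of any linear combination of $K$ of them, with coefficients chosen from $\mathcal D$, when $\beta>K/(K+1)$.

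### 3.2 Data-driven tuning

Selecting bandwidths by validation makes an estimator nonlinear in the responses, so Theorem 2.5 no longer applies. We treat selection under a further assumption, which holds in example (1).

- **(B3)** The functions $e_{0,i}$ are uniformly bounded, and $(e_{m,i})_i$ is the real trigonometric basis for $m\ge1$.

We say that (6) is of *convolution type* if each $h_{t,m}(y,y')$ is an even $1$-periodic function of $y-y'$. The weights remain arbitrary. With an even periodic output kernel, such as a wrapped Gaussian, NW and KMD are of this type. So are CDO and separate inversion when the expectation over $U$ is exact.

**Theorem 3.1.** *Assume (B1) to (B3). Let $\hat f_1,\dots,\hat f_M$ be estimators of convolution type and rank at most $K$, and let $\eta\in(0,1)$. There is $f\in\mathcal F$ under which, with probability at least $1-\eta$,*
$$\min_{1\le j\le M}\|\hat f_j-f\|^2\ge c\Big(\frac\eta M\Big)^7\frac{n^{-\alpha_K}}{K^{2p}(\log n)^{p+1}}.$$
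*The constant $c$ does not depend on $M$, $\eta$ or the estimators.*

Geometric grids over polynomial ranges, for a fixed number of parameters, give $M=(\log n)^{O(1)}$. Even an oracle that sees both $f$ and the data then cannot improve the exponent. The grids may depend on the covariates, but not on the training responses.

### 3.3 Multilevel estimators

A natural way to use $K$ terms is to select $K$ disjoint boxes of output frequencies and give each its own ridge parameter. All the factors $G_{t,m}(i)$ are then nonnegative. More generally, this holds whenever the $h_{t,m}$ are positive semidefinite and $w_{t,l}=n^{-1}g^{(t)}(\hat{\mathcal L}_0)k_0(\cdot,X_l)$ with $g^{(t)}\ge0$, because
$$G_{t,0}(i)=\mu_{0,i}\big\langle g^{(t)}(\hat{\mathcal L}_0)\hat{\mathcal L}_0e_{0,i},e_{0,i}\big\rangle_{\mathcal H_0}.$$

**Proposition 3.2.** *Assume (B1) and (B2). Let $q\ge1$ be an integer with $K<\binom{q+p}p$. If all the factors $G_{t,m}(i)$ of (6) are almost surely nonnegative, then*
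$$\mathcal R(\hat f)\ge c_q\,n^{-s/(s+\beta(1+1/q))},$$
*where $c_q>0$ may also depend on $q$.*

One can take $q=\lceil(p!K)^{1/p}\rceil$. With nonnegative gains, the excess dimension is thus at least of order $K^{-1/p}$, against $p/K$ in Theorem 2.5. The two exponents already differ for $p=2$ and $K=5$, where $q=2$ is allowed.

## 4 Conclusion

Under (B1) and (B2), joint regularisation cannot be replaced by a bounded number of separable linear estimators without a polynomial loss. With $K$ terms, the capacity exponent $\beta$ becomes exactly $\beta(1+p/K)$. This gives a worst-case separation between GRS and the kernel estimators with which it has been compared.

Our bounds leave a logarithmic gap and assume the same eigenvalue decay in all factors. They do not cover nonlinear post-processing, such as taking the positive part and renormalising. The optimal construction uses large coefficients of both signs, and we have not studied its numerical stability.

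## Appendix A. Proofs

### Proof of Lemma 2.1

Write $L=\mathcal L_0$ and $\hat L=\hat{\mathcal L}_0$, with operator norms taken on $\mathcal H_0$. Let
$$\Omega=\big\{\|(L+\lambda)^{-1}(L-\hat L)\|\le1/2\big\}.$$
If $\lambda\ge2$, this event is certain. Otherwise we use Proposition 2 of Caponnetto & De Vito (2007). For i.i.d. Hilbert space variables with $\|\xi\|\le A$ and $\mathbb E\|\xi\|^2\le v$, it bounds the deviation of the sample mean by $2(2A/n+\sqrt{v/n})\log(2/\eta)$ with probability at least $1-\eta$.

Apply it in the Hilbert–Schmidt norm to $\xi=(L+\lambda)^{-1}k_0(\cdot,X)\otimes k_0(\cdot,X)$, with $A=1/\lambda$ and $v=\mathcal N_0(\lambda)/\lambda$. Since $n\lambda^{1+\beta}\ge n^{2r/(s+\beta)}$, we obtain
$$\mathbb P(\Omega^c)\le2\exp(-cn^{r/(s+\beta)}).$$
The risk given the covariates is always at most $C(\|u_{\mathbf j}\|_{\mathcal H_0}^2+\lambda^{-2})$. The contribution of $\Omega^c$ is therefore absorbed in the claimed bound.

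On $\Omega$, we have $\|(\hat L+\lambda)^{-1}(L+\lambda)\|\le2$. Cordes' inequality states that $\|A^\theta B^\theta\|\le\|AB\|^\theta$ for positive operators and $\theta\in[0,1]$. It gives $\|(\hat L+\lambda)^{-\theta}(L+\lambda)^\theta\|\le2$, and in particular $\|\phi\|\le2\|(\hat L+\lambda)^{1/2}\phi\|_{\mathcal H_0}$.

Given the covariates, $\hat b_{\mathbf j}$ has mean $\hat Lf_{\mathbf j}$ and covariance at most $2\hat L/n$, because $f\le2$. By (3), the conditional variance of the estimator on $\Omega$ is at most
$$\frac Cn\operatorname{tr}\big((\hat L+\lambda)^{-1}\hat L\big)\le\frac{C'}n\operatorname{tr}\big((L+\lambda)^{-1}\hat L\big).$$
The right-hand side has expectation $C'\mathcal N_0(\lambda)/n$.

On $\Omega$, the conditional bias has norm at most
$$2\big\|(\hat L+\lambda)^{1/2}\big(I-\hat Lg_\lambda(\hat L)\big)L^r\big\|\,\|u_{\mathbf j}\|_{\mathcal H_0}.$$
If $r\le1$, the operator norm is at most $2\Gamma\lambda^{s/2}$, by (3) and the case $\theta=r$ above. If $r>1$, it is at most $\Gamma\lambda^{s/2}+\Gamma\lambda^{1/2}\|L^r-\hat L^r\|$. A Lipschitz function of self-adjoint operators is Lipschitz in the Hilbert–Schmidt norm with the same constant. Hence $\mathbb E\|L^r-\hat L^r\|^2\le r^2/n\le r^2\lambda^{2r}$, which completes the bound. ∎

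### Proof of Equation (5)

By Mercer's expansion, the coefficient of $\psi_{\mathbf j}$ in $\hat f_{\rm GRS}$ is $\nu_{\mathbf j}g_\lambda(\nu_{\mathbf j}\hat{\mathcal L}_0)\hat b_{\mathbf j}$. The function $\sigma\mapsto\nu_{\mathbf j}g_\lambda(\nu_{\mathbf j}\sigma)$ satisfies (3) with parameter $\lambda/\nu_{\mathbf j}\ge\lambda$. Lemma 2.1 and (4) give
$$\mathcal R(\hat f_{\rm GRS})\le C\lambda^s+\frac Cn\sum_{\mathbf i}\frac{\sigma_{\mathbf i}}{\sigma_{\mathbf i}+\lambda}.$$
At most $N(1+\log N)^p$ indices satisfy $\prod_mi_m\le N$. Summing over dyadic values of $N$ and using $\beta<1$ bounds the last sum by $C\lambda^{-\beta}(\log n)^p$. ∎

### Proof of Lemma 2.3

Let $\mathbf i\in B_a$. By (6),
$$\hat\theta_{\mathbf i}:=\langle\hat f,e_{\mathbf i}\rangle=\langle f_0,e_{\mathbf i}\rangle+\sum_lv_{l,\mathbf i}(Y_l),\qquad G_{\mathbf i}=\sum_l\int v_{l,\mathbf i}(y)e_{\mathbf i}(X_l,y)\,dy,\tag{7}$$
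for square-integrable functions $v_{l,\mathbf i}$ determined by $\mathcal D$.

Since $i_1\ge2$, we have $\int e_{\mathbf i}(x,y)\,dy=0$. Hence $f_\pm=1\pm\sigma_{\mathbf i}^{s/2}e_{\mathbf i}$ belong to $\mathcal F$. Under $f_\pm$, the bias of $\hat\theta_{\mathbf i}$ given $\mathcal D$ is $b\pm\sigma_{\mathbf i}^{s/2}(G_{\mathbf i}-1)$, where $b$ does not depend on the sign. Averaging the two squares gives
$$\sigma_{\mathbf i}^s\,\mathbb E(G_{\mathbf i}-1)^2\le\mathcal R(\hat f).$$
The first claim follows because $\sigma_{\mathbf i}\ge c2^{-|a|/\beta}$ on $B_a$.

Now take $f=1$ and $S_{\mathbf i}=\sum_le_{\mathbf i}(X_l,Y_l)$. Given $\mathcal D$, the summands are independent and centred. Thus $G_{\mathbf i}=\mathbb E_1[\hat\theta_{\mathbf i}S_{\mathbf i}\mid\mathcal D]$ and $\mathbb E_1S_{\mathbf i}^2=n$, so that
$$\mathbb E|G_{\mathbf i}|\le\big(n\,\mathbb E_1\hat\theta_{\mathbf i}^2\big)^{1/2}.$$
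Since $\sum_{\mathbf i\in B_a}\mathbb E_1\hat\theta_{\mathbf i}^2\le\mathcal R(\hat f)$, the Cauchy–Schwarz inequality over $B_a$ gives the second claim. ∎

### Proof of Lemma 2.4

Put $I=\{0,\dots,Q\}$, $B=2K+1$ and $\delta=(Q+1)/K-1$. For a signed measure $\xi$ on $I^{m+1}$, let $G\xi=\sum_a\xi(a)G(a,\cdot)$. This is a function of the remaining coordinates, and a number if $m=p$.

We show by induction on $m=0,\dots,p$ that either the conclusion of the lemma holds, or there is a nondecreasing $\varphi_m:I\to\mathbb R$, with average at least $m\delta$, having the following property. For each $x\in I$ there are signed measures $\xi_x,\zeta_x$ on $I^{m+1}$ such that:

- (a) $\xi_x$ has total mass $1$ and is supported on $\{|a|\le x\}$;
- (b) $\zeta_x$ is supported on $\{|a|\ge x+\varphi_m(x)\}$;
- (c) $G\xi_x=G\zeta_x$, and $\|\xi_x\|_1,\|\zeta_x\|_1\le B^m$.

For $m=0$, take $\varphi_0=0$ and let both measures be the unit mass at $x$.

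Suppose these objects exist for some $m<p$. The vectors $u_x=G\xi_x$ lie in a space of dimension at most $K$. Call a pair $x\le y$ in $I$ *linked* if there are coefficients with
$$\sum_{z\le x}\chi_zu_z=\sum_{z\ge y}\chi'_zu_z,\qquad\sum_{z\le x}\chi_z=1,\qquad\|\chi\|_1,\|\chi'\|_1\le B.\tag{8}$$
Every pair $(x,x)$ is linked.

*Step 1: among any $K+1$ points, two consecutive ones are linked.* Let $z_0<\dots<z_K$ be points of $I$, and take a nontrivial relation $\sum_jc_ju_{z_j}=0$. Choose $j_*$ maximising $|c_0+\dots+c_j|$, and rescale so that this partial sum equals $1$. Then $|c_0|\le1$ and $|c_j|\le2$, so $\|c\|_1\le B$. If $j_*<K$, moving the terms with $j>j_*$ to the other side shows that $(z_{j_*},z_{j_*+1})$ is linked.

If $j_*=K$, the measure $\xi=\sum_jc_j\xi_{z_j}$ has mass $1$, is supported on $\{|a|\le Q\}$ and satisfies $G\xi=0$. Setting the remaining coordinates to zero gives
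$$1=\sum_a\xi(a)\big(1-G(a,0,\dots,0)\big)\le B^{m+1}\max_{|a|\le Q}|G(a)-1|,$$
and the lemma holds. We may therefore assume that this case never occurs.

*Step 2: a partition into at most $K$ intervals.* Set $x_1=0$. Let $y_j$ be the largest $y$ such that $(x_j,y)$ is linked, and put $x_{j+1}=y_j+1$ unless $y_j=Q$. No pair $(x_j,x_{j+1})$ is linked. By Step 1, the intervals $[x_j,y_j]$ partition $I$ into at most $K$ parts.

*Step 3: adding a coordinate.* Take the coefficients in (8) for $(x_j,y_j)$, and form $\xi=\sum_z\chi_z\xi_z$ and $\zeta=\sum_z\chi'_z\zeta_z$. Then $G\xi=G\zeta$, and both norms are at most $B^{m+1}$. The measure $\xi$ has mass $1$ and is supported on $\{|a|\le x_j\}$. Since $\varphi_m$ is nondecreasing, $\zeta$ is supported on $\{|a|\ge y_j+\varphi_m(y_j)\}$.

For any $x\ge x_j$ in $I$, append the coordinate $a_{m+1}=x-x_j$ to both measures. Choosing the best $j$ for each $x$ gives (a) to (c) at stage $m+1$, with the nondecreasing function
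$$\varphi_{m+1}(x)=\max_{j:\,x_j\le x}\big\{\varphi_m(y_j)+y_j-x_j\big\}.$$
Let $n_j=y_j-x_j+1$. On $[x_j,y_j]$ we have $\varphi_{m+1}\ge\varphi_m+n_j-1$. By the Cauchy–Schwarz inequality, the average increases by at least
$$\frac1{Q+1}\sum_jn_j(n_j-1)\ge\frac{Q+1}K-1=\delta.$$
This completes the induction.

Finally, monotonicity gives $\varphi_p(Q)\ge p\delta$, so at stage $p$ the measure $\zeta_Q$ is supported on $\{|a|\ge T\}$. By (a) and (c),
$$1=\sum_a\xi_Q(a)\big(1-G(a)\big)+\sum_a\zeta_Q(a)G(a).$$
Both measures have norm at most $B^p$, and the lemma follows. ∎

### Proof of Theorem 2.5

Put $\gamma=1+p/K$ and $N=n^{\beta/(s+\beta\gamma)}$, so that $N^{-s/\beta}=N^\gamma/n=n^{-\alpha_K}$.

*Lower bound.* Let $Q=\lceil\log_2N\rceil$ and $J=(Q+1)^{p+1}$, and take $T$ from Lemma 2.4. Since $T\ge\gamma Q-p$,
$$2^{sQ/\beta}\le Cn^{\alpha_K},\qquad n2^{-T}\le Cn^{\alpha_K},\qquad J\le C(\log n)^{p+1}.\tag{9}$$
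For every value of $\mathcal D$, the array $\bar G$ satisfies the rank hypothesis of Lemma 2.4. Bound each maximum in that lemma by a sum of at most $J$ terms, and take expectations. Lemma 2.3 and (9) give
$$(2K+1)^{-p}\le CJ\big(n^{\alpha_K}\mathcal R(\hat f)\big)^{1/2},$$
which is the lower bound.

*Upper bound.* We first construct an estimator with the required risk, and then approximate it by one of rank at most $K$.

Let $\omega=N^{1/K}$, $a(j)=\lfloor\log_\omega j\rfloor$ and $A(\mathbf j)=\sum_{m=1}^pa(j_m)$. For $0\le A<K$, set
$$\lambda_A=(\omega^A/N)^{1/\beta}\in[n^{-1/(s+\beta)},1],\qquad S_A=g_{\lambda_A}(\hat{\mathcal L}_0).$$
Define
$$\tilde f=\sum_{\mathbf j:\,A(\mathbf j)<K}\big(S_{A(\mathbf j)}\hat b_{\mathbf j}\big)\otimes\psi_{\mathbf j}.$$

By (B2), $\nu_{\mathbf j}\le C\omega^{-A(\mathbf j)/\beta}$. Retained indices thus satisfy $\lambda_{A(\mathbf j)}\nu_{\mathbf j}\le CN^{-1/\beta}$, and omitted indices satisfy $\nu_{\mathbf j}\le CN^{-1/\beta}$. By (4) and $\|f_{\mathbf j}\|\le\|u_{\mathbf j}\|_{\mathcal H_0}$, the omitted coefficients and the bias terms of Lemma 2.1 contribute at most $CN^{-s/\beta}$ in total.

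Among the retained indices, the vector $(a(j_m))_m$ takes at most $K^p$ values. A value with sum $A$ is shared by at most $\omega^{A+p}$ indices. Each of these has a variance term of at most $C\lambda_A^{-\beta}/n=CN\omega^{-A}/n$. Hence
$$\mathcal R(\tilde f)\le CN^{-s/\beta}+CK^p\frac{N\omega^p}n\le C'K^pn^{-\alpha_K}.$$

The Vandermonde matrix is invertible, so there are real numbers $c_{t,A}$ with
$$\sum_{t=1}^Kc_{t,A}\,t^{A'}=\mathbf 1\{A=A'\}\qquad(0\le A,A'<K).$$
For $\epsilon>0$, let $\hat f_\epsilon$ be the estimator (6) with $f_0=0$ and
$$w_{t,l}=\frac1n\sum_{A<K}c_{t,A}\,\epsilon^{-A}S_Ak_0(\cdot,X_l),\qquad h_{t,m}(y,y')=\sum_{j:\,a(j)<K}(\epsilon t)^{a(j)}e_{m,j}(y)e_{m,j}(y').$$
Only the finitely many $\psi_{\mathbf j}$ with all $a(j_m)<K$ appear in $\hat f_\epsilon$. Their coefficients are
$$\sum_{A<K}\epsilon^{A(\mathbf j)-A}\Big(\sum_tc_{t,A}\,t^{A(\mathbf j)}\Big)S_A\hat b_{\mathbf j}.$$
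If $A(\mathbf j)<K$, this equals $S_{A(\mathbf j)}\hat b_{\mathbf j}$. If $A(\mathbf j)\ge K$, it contains only positive powers of $\epsilon$. Moreover, $\mathbb E_f\|S_A\hat b_{\mathbf j}\|^2\le2\Gamma^2\lambda_A^{-2}$ for every $f\in\mathcal F$. We can therefore choose $\epsilon$, without knowing the law of $X$, so that
$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f_\epsilon-\tilde f\|^2\le1/n.$$
Then $\mathcal R(\hat f_\epsilon)\le2\mathcal R(\tilde f)+2/n$. ∎

### Proof of Theorem 3.1

We keep $Q$, $J$ and $T$ from (9), and let $a$ range over $\{0,\dots,Q\}^{p+1}$.

*A random target.* For $0\le m\le p$ and $0\le z\le Q$, draw $I_{m,z}$ uniformly from the integers in $(2^z,2^{z+1}]$. Then $\mathbf i(a)=(I_{m,a_m})_m$ is uniform on $B_a$. For $|a|\le Q$, draw $\vartheta_a$ uniformly from $[-\tau,\tau]$, where $\tau^2=c_0n^{-\alpha_K}/J$. All these draws are independent of each other and of $\mathcal D$. By (9), for a small enough constant $c_0$,
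$$f=1+\sum_{|a|\le Q}\vartheta_ae_{\mathbf i(a)}\in\mathcal F.$$

Fix one candidate $\hat f$ and condition on $\mathcal D$. For $\kappa>0$, let $\rho=\kappa n^{-\alpha_K}$. Let $P$ be the conditional probability, over the target and the responses, that $\|\hat f-f\|^2\le\rho$. We prove that
$$P^7\le CK^{2p}J\kappa.\tag{10}$$
We may assume $P>0$.

*Step 1: a small loss forces a small variance.* Write $\mathbf i=(i_0,\mathbf j)$. Even convolutions are diagonal in the trigonometric basis. Hence, in (7), $v_{l,\mathbf i}(y)=d_{l,\mathbf i}\psi_{\mathbf j}(y)$ for numbers $d_{l,\mathbf i}$ determined by $\mathcal D$. Put
$$V_{\mathbf i}=\sum_ld_{l,\mathbf i}^2,\qquad V=\sum_a\sum_{\mathbf i\in B_a}V_{\mathbf i}.$$

For indices in these blocks, $\psi_{\mathbf j}(U)$ has the law of $2^{p/2}\prod_{m=1}^p\cos\Theta_m$, with independent uniform angles $\Theta_m$. The variable $\cos\Theta_1$ falls in any interval of length $\delta$ with probability at most $C\delta^{1/2}$. Also $\mathbb E|\cos\Theta_m|^{-1/2}<\infty$. Conditioning on $\Theta_2,\dots,\Theta_p$ and using $f\le2$, we obtain
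$$\sup_z\mathbb P_f\big(|\psi_{\mathbf j}(Y_l)-z|\le\delta\mid\mathcal D\big)\le C\delta^{1/2}\qquad(\delta>0).$$

We use the one-dimensional case of Corollary 1.4 in Rudelson & Vershynin (2015). If independent real variables satisfy $\sup_z\mathbb P(|\xi_l-z|\le\delta)\le\pi_0$, then every unit vector $d$ satisfies $\sup_z\mathbb P(|\sum_ld_l\xi_l-z|\le\delta)\le C\pi_0$, with $C$ absolute. So, whenever $V_{\mathbf i}>0$, the event
$$E_{\mathbf i}=\big\{|\hat\theta_{\mathbf i}-\langle f,e_{\mathbf i}\rangle|\le\delta V_{\mathbf i}^{1/2}\big\}$$
has probability at most $C\delta^{1/2}$.

If $V>0$, take $\delta^2=2\rho/V$. When the loss is at most $\rho$, Bessel's inequality gives $\sum V_{\mathbf i}\mathbf 1_{E_{\mathbf i}^c}\le V/2$, and hence $\sum V_{\mathbf i}\mathbf 1_{E_{\mathbf i}}\ge V/2$. Markov's inequality yields $P\le C(\rho/V)^{1/4}$. In all cases, for a constant $C_1\ge1$,
$$V\le C_1\rho P^{-4}.\tag{11}$$

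*Step 2: high frequencies.* The array $G(a)=G_{\mathbf i(a)}$ is a sum of $K$ products. Put $\varepsilon=\frac12(2K+1)^{-p}$. By Lemma 2.4, for each draw of the indices, either $|G(a)|\ge\varepsilon$ for some $|a|\ge T$, or $|G(a)-1|\ge\varepsilon$ for some $|a|\le Q$.

Since $G_{\mathbf i}=\sum_ld_{l,\mathbf i}e_{0,i_0}(X_l)$, assumption (B3) gives $G_{\mathbf i}^2\le CnV_{\mathbf i}$. By (9) and (11), the first alternative has probability at most
$$\varepsilon^{-2}\sum_{|a|\ge T}2^{-|a|}\sum_{\mathbf i\in B_a}G_{\mathbf i}^2\le C\varepsilon^{-2}n2^{-T}V\le C'\varepsilon^{-2}\kappa P^{-4}.$$

*Step 3: low frequencies.* Fix indices for which the second alternative holds, together with a corresponding $a$. By (7),
$$\hat\theta_{\mathbf i(a)}-\vartheta_a=(G(a)-1)\vartheta_a+b+W.$$
Here $b$ depends only on $\mathcal D$, the indices and the other amplitudes. Given the target, $W$ is centred with variance at most $2V$.

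Set $x^2=4C_1\rho P^{-5}$, so that $x\ge\sqrt\rho$. By Chebyshev's inequality and (11), $|W|>x$ has probability at most $P/2$. If $|W|\le x$ and the loss is at most $\rho$, then $|(G(a)-1)\vartheta_a+b|\le2x$. Since $\vartheta_a$ is uniform and independent of $b$, this last event has probability at most $2x/(\varepsilon\tau)$.

Combining Steps 2 and 3 gives
$$P\le C\varepsilon^{-2}\kappa P^{-4}+\frac P2+C\varepsilon^{-1}(J\kappa)^{1/2}P^{-5/2}.$$
One of the two outer terms is at least $P/4$, and either case implies (10).

Finally, choose $\kappa=c(\eta/M)^7K^{-2p}(\log n)^{-p-1}$ with $c$ small enough. Then (10) gives $P\le\eta/M$ for every candidate and almost every $\mathcal D$. By a union bound, the probability that some candidate has loss at most $\rho$, averaged over the target, is at most $\eta$. The same bound therefore holds for at least one target. ∎

### Proof of Proposition 3.2

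Let
$$\ell=\Big\lceil\frac{\log_2n}{qs/\beta+q+1}\Big\rceil,$$
and restrict $\bar G$ to $\{0,\ell,\dots,q\ell\}^{p+1}$. Write $\bar G=\sum_{t=1}^K\bar G_t$, where each $\bar G_t$ is a product of nonnegative functions of one coordinate.

Suppose that $|\bar G(a)-1|\le1/2$ whenever $|a|\le q\ell$. At each of the $\binom{q+p}p>K$ points with $|a|=q\ell$, some term is at least $1/(2K)$. Two distinct such points $a,a'$ therefore share such a term $t$. Their coordinatewise maximum and minimum satisfy
$$\bar G_t(a\vee a')\,\bar G_t(a\wedge a')=\bar G_t(a)\,\bar G_t(a')\ge\frac1{4K^2}.$$
Nonnegativity gives $\bar G_t(a\wedge a')\le\bar G(a\wedge a')\le3/2$. Hence $\bar G(a\vee a')\ge1/(6K^2)$, while $|a\vee a'|\ge(q+1)\ell$.

It follows that, almost surely,
$$2\sum_{|a|\le q\ell}|\bar G(a)-1|+6K^2\sum_{|a|\ge(q+1)\ell}|\bar G(a)|\ge1.$$
Each sum has at most $(q+1)^{p+1}$ terms. By the choice of $\ell$, both $2^{sq\ell/\beta}$ and $n2^{-(q+1)\ell}$ are at most $C_q\,n^{s/(s+\beta(1+1/q))}$. Taking expectations and applying Lemma 2.3 proves the claim. ∎
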